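# A Short Proof that Threshold Nets Have Superlinear VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass proved that feedforward nets of linear threshold gates with $w$ weights can have VC-dimension $\Omega(w \log w)$ on boolean inputs, at every depth $d \geq 3$. We give a short and elementary proof of his theorem. The labels of the shattered set are written directly into permutations of the boolean cube, and a single layer of equality tests reads them back. The construction uses only small integer weights, and it also covers depth 2.

A neural net $\mathcal{N}$ with $n$ inputs *shatters* a set $S \subseteq \mathbf{R}^n$ if each labelling $F : S \to \{0,1\}$ is the output of $\mathcal{N}$ on $S$ for a suitable choice of weights. The largest size of a shattered set is called VC-dimension$(\mathcal{N})$. This number governs how many examples are required for PAC-learning [BEHW].

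Cover [C] and Baum and Haussler [BH] showed that a threshold net with $w$ weights has VC-dimension $O(w \log w)$. Precisely, a feedforward net with $N \geq 2$ threshold gates and $w$ weights (biases included) satisfies, by [BH],

$$\text{VC-dimension}(\mathcal{N}) \leq 2w \log (eN). \tag{1}$$

Maass [M 94a] proved a matching lower bound for boolean inputs and depth $d \geq 3$, using circuit constructions of Neciporuk [N] and Lupanov [L]. This lower bound is our subject, and we prove it from first principles. For the upper bound we quote (1), as Maass does.

Two ideas of our proof are taken from [M 94a]: the weights of the first layer store a list of permutations, and a pair of threshold gates tests an equality. The obstacle is that an arbitrary table of labels is not a list of permutations. Maass overcomes it by cutting the table in half and writing each half as the exclusive OR of two such lists. A second hidden layer, with four types of gates for each bit position, then undoes this encoding.

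We choose the shattered set so that no such encoding is needed. A fixed half of the bits in the table of a permutation of $\{0,1\}^k$ can be prescribed freely, and we put the labels there. The choice of the bit to be read becomes one more term in the equality test. This removes the decomposition into four lists, the case distinction, and the whole second hidden layer.

The other proofs of an $\Omega(w \log w)$ bound that we know of use *real* inputs, and so do not give Maass's theorem. Sakurai [S] (see also [AB, Chapter 6]) treats depth 2. As we recall that construction, it encloses points in general position in thin slabs, and uses extra coordinates to move a point into or out of a slab. Our bit-selecting term plays a similar role. Csikós, Kupavskii and Mustafa [CKM] obtain the bound for unions of halfspaces, by lifting and exponentially rescaling a configuration of boxes from [KMP]. To our recollection the case of depth 2 with boolean inputs is posed as an open problem in [M 94b]. We know of no earlier solution, and it is included in Theorem 1 below.

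A *threshold gate* with inputs $y_1, \ldots, y_s$ and *weights* $\alpha_0, \ldots, \alpha_s$ outputs 1 ("fires") if $\alpha_0 + \sum_i \alpha_i y_i \geq 0$, and outputs 0 otherwise. A *layered* net of *depth* $d$ has its input nodes on level 0 and its gates on levels $1, \ldots, d$, with the output gate on level $d$. Its edges lead from one level to the next, and it is *fully connected* if all such edges are present. Logarithms are to base 2.

**Theorem 1:** *For each $n$ let $\mathcal{N}_n$ be a fully connected layered threshold net of depth $d \geq 2$ with $n$ inputs. Suppose that $\mathcal{N}_n$ has $\Theta(n)$ gates in all, and $\Omega(n)$ gates on level 1.*

*Then the number of edges of $\mathcal{N}_n$ is $\Theta(n^2)$, and its VC-dimension is $\Theta(n^2 \log n)$. The lower bound is attained on a set of boolean inputs.*

Theorem 1 of [M 94a] is the case where $d \geq 3$ and level 2 has at least $4 \log n$ gates. We first prove the following explicit statement, and then derive Theorem 1 from it.

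**Theorem 2:** *Let $k, r \geq 1$ be integers, and let $m = 2^k$. The fully connected net of depth 2 with $2k + r$ inputs and $2m$ hidden gates shatters a set of $rkm/2$ boolean inputs. Integer weights of absolute value at most $m+1$ suffice.*

**Proof of Theorem 2:** Let $V = \{0,1\}^k$. We begin with the bits of a permutation that can be prescribed.

*Claim. Let a bit $f(u,b)$ be given for each $u \in V$ and each position $b$ with $u_b = 1$. Then some permutation $\pi$ of $V$ satisfies $\pi(u)_b = f(u,b)$ for all these $u$ and $b$.*

Start with the identity $\pi$ and modify it in rounds $b = 1, \ldots, k$. Round $b$ will keep $\pi$ a permutation and change only the $b$-th bits of its values. In this round, split $V$ into the pairs $\{u, u'\}$ for which $\pi(u)$ and $\pi(u')$ differ exactly in bit $b$. That bit has not been touched so far. Hence exactly one member of each pair, say $u$, has $u_b = 1$, and at present $\pi(u)_b = 1$. If $f(u,b) = 0$, swap $\pi(u)$ and $\pi(u')$. Now all requirements on bit $b$ are met, and later rounds do not disturb them. This proves the claim.

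Write $e_b$ for the unit vectors of length $k$, and $\tilde e_q$ for those of length $r$. We shatter the set

$$S = \{(u, e_b, \tilde e_q) \;:\; u \in V,\ 1 \leq b \leq k,\ u_b = 1,\ 1 \leq q \leq r\} \subseteq \{0,1\}^{2k+r},$$

which has $rkm/2$ elements. Let $F : S \to \{0,1\}$ be given. Applying the claim once for each $q$, we get permutations $\pi_1, \ldots, \pi_r$ of $V$ with

$$F(u, e_b, \tilde e_q) = \pi_q(u)_b \quad \text{on } S. \tag{2}$$

Let $\langle x \rangle = \sum_{i=1}^k 2^{i-1} x_i \in \{0, \ldots, m-1\}$ be the number with binary digits $x \in V$. For each $v \in V$ define a linear form in the input $(x,y,z) \in \{0,1\}^k \times \{0,1\}^k \times \{0,1\}^r$ by

$$L_v(x,y,z) = \langle x \rangle - \sum_{j=1}^{r} \langle \pi_j^{-1}(v) \rangle\, z_j + m \sum_{i=1}^{k} (1 - v_i)\, y_i .$$

At a point $(u, e_b, \tilde e_q)$ of $S$ its value is

$$\big(\langle u \rangle - \langle \pi_q^{-1}(v) \rangle\big) + m\,(1 - v_b).$$

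The first bracket has absolute value less than $m$. So $L_v$ vanishes at this point if and only if $v_b = 1$ and $v = \pi_q(u)$. By (2), *$F$ equals 1 at exactly those points of $S$ where some $L_v$ vanishes.*

For each $v \in V$ take two hidden gates, testing $L_v \geq 0$ and $-L_v \geq 0$. Both fire if $L_v = 0$, and exactly one fires otherwise. The output gate tests whether at least $m+1$ hidden gates fire. This happens if and only if some $L_v$ vanishes, so the net computes $F$ on $S$. All its weights are integers of absolute value at most $m+1$. ∎

**Proof of Theorem 1:** Let $h = \Theta(n)$ be the number of gates on level 1. The net has $O(n)$ nodes and at least $nh$ edges. Hence it has $\Theta(n^2)$ edges and weights, and (1) bounds its VC-dimension by $O(n^2 \log n)$.

For the lower bound put $k = \lfloor \log h \rfloor - 1$, $m = 2^k$ and $r = n - 2k$. Then $h/4 < m \leq h/2$, and for large $n$ we have $k \geq 1$ and $r \geq n/2$. Run the net of Theorem 2 on $2m$ gates of level 1 and one gate of level 2. If $d > 2$, pass its result $y$ on to the output through one gate per level, each testing $y - 1 \geq 0$. Give all other edges weight 0. Thus $\mathcal{N}_n$ shatters a set of boolean inputs of size

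$$\frac{rkm}{2} \;\geq\; \frac{nh\,(\log h - 2)}{16} \;=\; \Omega(n^2 \log n). \qquad ∎$$

**Remark:** The constants of [M 94a, Theorem 2] can be recovered as well. That theorem asserts, for each power $n$ of 2, a net of depth 3 with $n$ inputs, at most $17n^2$ edges, and VC-dimension at least $n^2 \log n$.

The net constructed there actually has $2n + \log n$ boolean inputs, where $n \geq 2$. To match it, take $k = \log n + 1$ and $r = 2n - \log n - 2$ in our Theorem 2, and append one gate that copies the output. This net has $4n(2n + \log n + 1) + 1 \leq 12n^2 + 1$ edges. It shatters $rkn \geq n^2 \log n$ boolean points, since $r \geq n$ for $n \geq 4$, and $rkn = 4$ for $n = 2$.

For exactly $n$ inputs, use $8n$ gates on level 1 and one gate on each of levels 2 and 3. This gives $8n^2 + 8n + 1 \leq 17n^2$ edges. If $n \geq 32$, Theorem 2 with $k = \log n + 2$ and $r = n - 2k \geq n/2$ yields $2nrk \geq n^2 \log n$ shattered boolean points.

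For $n \leq 16$ we use real inputs, which cannot be avoided at $n = 4$, and argue as in Baum [B]. Split the $4n^2 \geq n^2 \log n$ points $(t, t^2, \ldots, t^n)$, $t = 1, \ldots, 4n^2$, into $4n$ blocks of size $n$. For each block form the product of $t - s$ over the parameters $s$ of its points with label 1. This product is an affine function of $(t, \ldots, t^n)$, and among our points it vanishes exactly at those. These $4n$ functions take the place of the $L_v$.

**Acknowledgement**

Beyond the ideas credited above, we note that the statement of the Claim should not be regarded as new. It says that subcubes of $\{0,1\}^k$ with pairwise different sets of free coordinates have distinct representatives. This also follows from Hall's marriage theorem and the "sandwich" inequality for shattered sets (see [BR], [CCMW]). The rounds of swaps in our direct proof are the stages of the familiar butterfly switching network.

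**References**

[AB] M. Anthony, P. L. Bartlett, "Neural Network Learning: Theoretical Foundations", *Cambridge University Press*, 1999

[B] E. B. Baum, "On the capabilities of multilayer perceptrons", *J. of Complexity*, vol. 4, 1988, 193–215

[BH] E. B. Baum, D. Haussler, "What size net gives valid generalization?", *Neural Computation*, vol. 1, 1989, 151–160

[BEHW] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension", *J. of the ACM*, vol. 36, 1989, 929–965

[BR] B. Bollobás, A. J. Radcliffe, "Defect Sauer results", *J. Combin. Theory Ser. A*, vol. 72, 1995, 189–208

[CCMW] J. Chalopin, V. Chepoi, S. Moran, M. K. Warmuth, "Unlabeled sample compression schemes and corner peelings for ample and maximum classes", arXiv:1812.02099

[C] T. M. Cover, "Capacity problems for linear machines", in: *Pattern Recognition*, L. Kanal ed., Thompson Book Co., 1968, 283–289

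[CKM] M. Csikós, A. Kupavskii, N. H. Mustafa, "Optimal bounds on the VC-dimension", arXiv:1807.07924

[KMP] A. Kupavskii, N. H. Mustafa, J. Pach, "New lower bounds for $\epsilon$-nets", *Proc. of the 32nd Symposium on Computational Geometry*, 2016

[L] O. B. Lupanov, "On circuits of threshold elements", *Sov. Phys. Dokl.*, vol. 17, 1972, 91–93

[M 94a] W. Maass, "Neural nets with superlinear VC-dimension", *Neural Computation*, vol. 6, 1994, 877–884

[M 94b] W. Maass, "Perspectives of current research about the complexity of learning on neural nets", in: *Theoretical Advances in Neural Computation and Learning*, V. Roychowdhury, K.-Y. Siu, A. Orlitsky eds., Kluwer, 1994

[N] E. I. Neciporuk, "The synthesis of networks from threshold elements", *Probl. Kibern.*, No. 11, 1964, 49–62

[S] A. Sakurai, "Tighter bounds of the VC-dimension of three-layer networks", *Proc. of the World Congress on Neural Networks*, vol. 3, 1993, 540–543
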